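\documentclass[11pt]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\Cinf{\mathcal{C}^\infty}
\newcommand{\del}{\partial}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ker}{{\sf Ker}}
\newcommand{\Ch}{{\sf Ch}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\done}{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title[Finite Speed Stabilisation]{Finite Speed Stabilisation of Distributed Systems by Regular Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract} This paper characterises the linear constant coefficient partial differential systems on $\R^{1+n}$ that can be stabilised by a regular controller. Stability here is the spectral condition of uniform exponential decay together with finite speed of propagation. The Hautus test is necessary, but it is not sufficient when $n \geqslant 2$. The missing condition is that a variety of uncontrollable and undetectable modes carry a smooth dissipative velocity field on some nonsingular projective model. For $n=2$, this is a finite test on power series. The result rests on a Nullstellensatz for hyperbolic polynomials, which also shows that every hyperbolic polynomial, however singular, divides the determinant of a symmetric hyperbolic system. It is applied to the electro-magnetic field in an amplifying medium.
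\end{abstract}

\maketitle

{\tiny \hspace{7mm} Keywords: Achievable behaviours; Regular interconnection; Hautus test; Hyperbolic polynomials; Maxwell equations.}

\hspace{.7cm} {\tiny Mathematics Subject Classification: 93C20, 93D15, 93B25, 35L40, 14P05}

\section{introduction}

This paper determines when a distributed system, defined by linear partial differential equations with constant coefficients on all of space and time, can be restricted to a stable subsystem by a regular controller of the same kind.

In \cite{sh}, Shankar describes all the subsystems that can be achieved by imposing laws on the control variables, and shows that each is achieved by the canonical controller of van der Schaft. The question of regular implementation is set aside there. A controller is regular if its laws are independent of the laws of the plant, and this is the behavioural form of feedback \cite{w,rw}. Without this requirement, a controller could simply decree that the measured outputs vanish along with the inputs. Whether a {\em given} subsystem can be achieved regularly is settled in \cite{rw,tn}. In practice, however, one is given only a property of the subsystem, and the first such property is stability.

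For ordinary differential equations, the answer is the Hautus test: a regular stabilising controller exists if and only if the uncontrollable and the undetectable modes are stable \cite{bt}. For a distributed system, these modes form an algebraic variety $V$ (see \cite{sh2}), and the problem is to decide whether $V$ lies in the zero set of a single stable polynomial. This question goes back to Shankar-Sule \cite{ss}, and Oberst \cite{o} studies it under the name of ideal convexity. When the unstable region is a closed polydisc, it suffices that $V$ avoid this region \cite{bmrs}. But in the signal spaces of \cite{sh}, a partial differential equation defines an evolution only if it is hyperbolic \cite{g}, that is, only if it propagates with finite speed. The unstable region is then a tube over a cone. It is not compact, and $V$ can touch it at infinity.

This paper solves the problem for this notion of stability, in any number $n$ of space dimensions, the speed being finite but not prescribed. Let $\tau$ and $\xi$ be the complex frequencies in time and space. We show that $V$ lies in the zero set of a stable polynomial if and only if
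\[ \tau = v\cdot \xi + b, \qquad v \in \R^n, \quad \im b > 0, \]
for functions $v$ and $b$ that are smooth on some nonsingular projective model of $V$, including its points at infinity (Theorem 2.1). Here $v$ plays the role of a group velocity, and $\im b$ that of a rate of damping. This yields the characterisation of stabilisable systems (Theorem 2.2). It reduces to the Hautus test when $n=1$, and adds a finite test at infinity when $n=2$. For $n \geqslant 3$ the criterion involves the choice of a model, and we do not give a decision procedure. The condition at infinity matters even for simple plants. Both of
\[ \del_t w = w + (1+\del_1-\del_2^2)u, \qquad \del_t w = w + (1+\del_1+\del_2^4)u \]
pass the Hautus test when $w$ is measured, but only the first can be stabilised with finite speed.

The case where $V$ is a hypersurface has a consequence for hyperbolic polynomials. Helton-Vinnikov \cite{hv} show that a hyperbolic form in three variables is the determinant of a symmetric hyperbolic system. In any number of variables, Kummer \cite{ku} shows that a hyperbolic form without real singular points divides such a determinant, and Vinnikov-Woerdeman \cite{vw} find determinantal multiples of polynomials that are strictly stable on a tube. We obtain divisibility for every hyperbolic polynomial, with arbitrary singularities and lower order terms (Corollary 2.1). We have no control over the hyperbolicity cone of the other factor, and hence make no claim about the generalised Lax conjecture.

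The last section applies these results to the electro-magnetic field in an amplifying medium, and computes the best growth rate that a regular controller can attain, for two different actuators.

\section{stabilisation of a distributed system}

Let $A = \C[\del_t, \del_1, \ldots, \del_n]$, $n \geqslant 1$, and let the signal space $\F$ be either $\Cinf$ or $\mathcal{D}'$ on $\R^{1+n}$. We set $\tau = -i\del_t$ and $\xi_j = -i\del_j$, so that $A = \C[\tau, \xi]$, and a point $\zeta = (\tau, \xi)$ of $\C^{1+n}$ corresponds to the wave $e^{i(\tau t + \xi\cdot x)}$.

A submodule $P$ of $A^k$ defines the system $\Ker_\F(P) \subset \F^k$ of all the solutions of the laws in $P$. Let $P(\zeta)$ be a matrix whose rows generate $P$. The characteristic variety $\Ch(P)$ is the set of $\zeta$ at which $P(\zeta)$ has a nonzero kernel. It is the set of frequencies of the waves in the system, and equals the support of $A^k/P$. \\

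\noindent Definition: A subset $V$ of $\C^{1+n}$ is {\em stable} if there are $\epsilon, C > 0$ such that
\begin{equation}\label{stable}
\im \tau \geqslant \epsilon - C\,|\im \xi| \qquad \mbox{for all } (\tau,\xi) \in V.
\end{equation}
A polynomial is stable if its zero set is stable, and a system is stable if its characteristic variety is.\\

For real $\xi$, (\ref{stable}) says that the waves decay at a uniform rate. For complex $\xi$, it bounds the speed at which their envelopes advance. For a single equation, it amounts to uniform decay together with hyperbolicity in the sense of G{\aa}rding \cite{g}. Subsets and finite unions of stable sets are stable.

As in \cite{sh}, let $k = k_w + k_c$, where the last $k_c$ variables are the control variables. Let $\pi_w: A^k \rightarrow A^{k_w}$ be the projection, and $\iota_c: A^{k_c} \rightarrow A^k$ the inclusion. A controller is a submodule $M$ of $A^{k_c}$, and the laws of the controlled system are $P + \iota_c(M)$. The controller is {\em regular} if $P \cap \iota_c(M) = 0$. Our problem is the following: \\

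{\em Characterise the $P$ which admit a regular controller $M$ such that $\Ker_\F(P + \iota_c(M))$ is stable.}\\

We call such a $P$ {\em stabilisable}. The {\em Hautus variety} $Z(P)$ is the set of $\zeta$ at which either $P(\zeta)$ has less than its generic rank, or its first $k_w$ columns are dependent. These are the uncontrollable and the undetectable modes. In terms of localisations, $\zeta \notin Z(P)$ if and only if $P_\zeta$ is a direct summand of $A_\zeta^k$, and $\pi_w(P)_\zeta = A_\zeta^{k_w}$. We say that $P$ passes the {\em Hautus test} if $Z(P)$ is stable.

Let $\widetilde{P} \subset A^k$ be the intersection of the localisations of $P$ at the primes of height one. Thus $\widetilde{P}/P$ consists of the elements of $A^k/P$ whose supports have codimension at least 2. We have $\widetilde{P} = P$ if the laws of the system can be chosen to be independent, and also if the system is controllable, i.e. if $A^k/P$ is torsion free.

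We first reduce the problem to a question about polynomials, by localising as in \cite{ss,o}.

\begin{proposition} $P$ is stabilisable if and only if it passes the Hautus test, and some stable polynomial vanishes on $Z(\widetilde{P})$.
\end{proposition}
\noindent Proof: Let $M$ be regular, and let $Q = P \oplus \iota_c(M)$ define a stable system. If $\zeta \notin \Ch(Q)$, then $Q_\zeta = A_\zeta^k$. Hence $P_\zeta$ is a direct summand, and $\pi_w(P)_\zeta = \pi_w(Q)_\zeta = A_\zeta^{k_w}$. Thus $Z(P) \subset \Ch(Q)$, and $Z(P)$ is stable.

Localisation preserves the direct sum, so that $\widetilde{Q} = \widetilde{P} \oplus \iota_c(\widetilde{M})$. The same argument gives $Z(\widetilde{P}) \subset \Ch(\widetilde{Q}) \subset \Ch(Q)$. As $\Ch(Q) \neq \C^{1+n}$, the module $A^k/\widetilde{Q}$ is torsion, and by construction it has no associated prime of height greater than one. Therefore $\Ch(\widetilde{Q})$ is the zero set of a single polynomial, which is stable.

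Conversely, let the stable polynomial $p$ vanish on $Z(\widetilde{P})$. Over the ring $A_p = A[1/p]$, the module $A_p^k/\widetilde{P}_p$ is projective, and $\iota_c$ maps $A_p^{k_c}$ onto it. Let $M'$ be a complement to the kernel of this surjection, and let $M = M' \cap A^{k_c}$. Then $\widetilde{P}_p \oplus \iota_c(M_p) = A_p^k$. Hence $M$ is regular, and $\Ch(P + \iota_c(M))$ is contained in the union of $\{p=0\}$ and the support of $\widetilde{P}/P$. This support lies in $Z(P)$, because $A^k/P$ is locally free elsewhere. So the union is stable if $Z(P)$ is. \done

Hence, we must describe the varieties on which a stable polynomial can vanish. Embed $\C^{1+n}$ in the projective space $\PP^{n+1}$, with coordinates $[\xi_0 : \tau : \xi]$, as the set $\xi_0 = 1$. \\

\noindent Definition: A {\em model} of an algebraic subset $V$ of $\C^{1+n}$ is a nonsingular projective variety $Y$, not necessarily connected, together with a morphism $\varphi$ from $Y$ onto the closure of $V$ in $\PP^{n+1}$. A {\em dissipative velocity field} on $Y$ is a pair of $\Cinf$ maps $v: Y \rightarrow \R^n$ and $b: Y \rightarrow \C$ such that, for every $y$,
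\begin{equation}\label{vel}
\tau = v(y)\cdot \xi + b(y)\,\xi_0 \ \mbox{ at } \varphi(y), \qquad \mbox{and} \qquad \im b(y) > 0.
\end{equation}

The conditions (\ref{vel}) are convex in $(v,b)$. By a partition of unity, it suffices to satisfy them near each point of $Y$, and we now put this local problem in a convenient form. Let $\lambda$, $\eta = (\eta_1, \ldots, \eta_n)$ and $f$ be smooth complex functions near a point $y$ of a manifold. We say that the triple $(\lambda, \eta, f)$ is {\em good} at $y$ if there are smooth real functions $a_j$ and $\theta$ near $y$ such that
\begin{equation}\label{good}
\im \lambda = \sum_j a_j \im \eta_j + \theta \re f, \qquad \theta(y) > 0.
\end{equation}
There are two cases where this is immediate:
\vspace{1.5mm}

(A) $\eta(y)$ is not real. Set $\theta = 1$, and solve for one of the $a_j$.

(B) $f(y)$ is real and nonzero, and $\im \lambda(y)/f(y) > 0$. Set $a_j = 0$, and solve for $\theta$.
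\vspace{1.5mm}

In the chart $\xi_a = 1$ of $\PP^{n+1}$, where $0 \leqslant a \leqslant n$, the {\em standard triple} consists of $\lambda = \tau$, the list $\eta$ of the $\xi_j$ with $0 \leqslant j \leqslant n$, $j \neq a$, and $f = \xi_0$. If it is good at $y$, then (\ref{vel}) can be solved near $y$. Indeed, (\ref{good}) says that $\tau - \sum_{j \neq a} a_j \xi_j - i\theta \xi_0$ is a real function. Calling it $a_a$, we may take $v = (a_1, \ldots, a_n)$ and $b = a_0 + i\theta$.

Next, let $F = \lambda^m + F_1(\eta)\lambda^{m-1} + \cdots + F_m(\eta)$, where the $F_j$ are holomorphic on an open subset of $\C^n$ invariant under conjugation. Let $f(\eta)$ be holomorphic there and real, i.e. $f(\bar{\eta}) = \overline{f(\eta)}$. We call $(F,f)$ a {\em damped pair} if there are $0 < \alpha \leqslant \beta$ such that
\begin{equation}\label{damped}
F(\lambda, \eta) = 0 \mbox{ and } \eta \mbox{ real} \quad \Longrightarrow \quad \im \lambda \in f(\eta)\cdot[\alpha, \beta].
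\end{equation}
The following is a variant of the multiplicity lemma for polynomials with real roots \cite{aklm}.

\begin{lemma} Let $(F,f)$ be a damped pair near $\eta = 0$, with $f(0) = 0$ and $F(\lambda, 0) = \lambda^m$. Then each $F_j$ vanishes to order at least $j$ at $0$. Hence $F$ has order exactly $m$ at the origin.
\end{lemma}
\noindent Proof: For small real $\eta$, the roots $\lambda_1, \ldots, \lambda_m$ of $F$ satisfy $|\im \lambda_j| \leqslant C|\eta|$, by (\ref{damped}). Therefore
\[ h(\eta) = \re \sum_j \lambda_j^2 + 2mC^2|\eta|^2 \ \geqslant\ \sum_j |\lambda_j|^2 . \]
As $\sum \lambda_j^2$ is a polynomial in the $F_j$, the function $h$ is smooth. It is nonnegative and vanishes at 0, and so it is $O(|\eta|^2)$. Thus the roots are $O(|\eta|)$, and $F_j = O(|\eta|^j)$ for real $\eta$. \done

The next lemma concerns the substitution
\begin{equation}\label{blow}
\eta_1 = \eta_1' = \chi, \quad \eta_j = \chi \eta_j' \ \ (2 \leqslant j \leqslant r), \quad \eta_j = \eta_j' \ \ (j > r), \quad \lambda = \chi\lambda', \quad f = \chi f',
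\end{equation}
where $1 \leqslant r \leqslant n$. It is a chart of the blow-up of $\lambda = \eta_1 = \cdots = \eta_r = 0$.

\begin{lemma} (a) Let $(F,f)$ be a damped pair, with $f \in (\eta_1, \ldots, \eta_r)$ and $F_j \in (\eta_1, \ldots, \eta_r)^j$ for all $j$. Then $(F/\chi^m, f')$ is a damped pair in the variables $\lambda', \eta'$.

(b) Let two triples of smooth functions near $y$ be related by (\ref{blow}). If $(\lambda', \eta', f')$ is good at $y$, then so is $(\lambda, \eta, f)$.
\end{lemma}
\noindent Proof: (a) The polynomial $F/\chi^m$ is monic in $\lambda'$, and its coefficients $F_j/\chi^j$ are holomorphic in $\eta'$, as is $f'$. For real $\eta'$ with $\chi \neq 0$, divide (\ref{damped}) by $\chi$. The case $\chi = 0$ follows from the continuity of the roots.

(b) Let $\mathfrak{a}$ be the ideal generated by the $\im \eta_j$ in the ring of germs of smooth real functions at $y$. It contains $\im \chi$. Hence, for any smooth $g$,
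\[ \im (\chi g) \equiv \re \chi \, \im g, \qquad \re (\chi g) \equiv \re \chi \, \re g \pmod{\mathfrak{a}}. \]
In particular, $\re \chi \, \im \eta_j' \in \mathfrak{a}$ for all $j$. Multiplying the relation (\ref{good}) for the primed triple by $\re \chi$ now gives $\im \lambda \equiv \theta \re f$, with the same $\theta$. \done

We shall blow up until only the cases (A) and (B) remain. For this we need Hironaka's theorem on order reduction, in the following form \cite[Theorem 3.69]{ko}. {\em Let $I$ be a nonzero sheaf of ideals on a nonsingular variety over $\R$, and let $\mu \geqslant 1$. Consider the operation which blows up a nonsingular centre, defined over $\R$, along which $I$ has order at least $\mu$, and which replaces $I$ by $I/\chi^\mu$, where $\chi$ is a local equation of the exceptional divisor. Then some finite sequence of these operations leads to an ideal of order less than $\mu$ at every point.}

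\begin{proposition} Let $p$ be a polynomial of degree $d \geqslant 1$ in which $\tau^d$ has coefficient 1. Suppose that its zeros with $\xi$ real satisfy $\im \tau \geqslant \alpha > 0$. Then every algebraic subset $V$ of $\{p = 0\}$ has a model which carries a dissipative velocity field.
\end{proposition}
\noindent Proof: The sum of the roots $\tau$ of $p$ is an affine function of $\xi$. Its imaginary part is bounded below on $\R^n$, and is thus constant there. Hence the roots satisfy $\alpha \leqslant \im \tau \leqslant \beta$ for real $\xi$, for some $\beta$. It follows, by homogeneity and by the continuity of the roots, that the homogenisation of $p$ and the function $\xi_0$ form a damped pair in each chart $\xi_a = 1$.
\vspace{1.5mm}

{\em The blow-ups.} Let $X_0 = \PP^{n+1}$, with its real structure. Let $T_0$ be the divisor of the homogenisation of $p$, and $D_0$ the divisor of $\xi_0$. We construct blow-ups $X_N \rightarrow \cdots \rightarrow X_0$, and divisors $T_l, D_l$ on $X_l$, in stages labelled $\mu = d, d-1, \ldots, 1$.

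Write $F$, $\bar{F}$ and $f$ for local equations of $T_l$, of its complex conjugate, and of $D_l$. In stage $\mu$, we apply order reduction to the ideal $(F, \bar{F}, f^\mu)$, which is defined over $\R$. Along each centre, $F$ has order at least $\mu$, and $f$ vanishes. We can therefore define $T_{l+1}$ and $D_{l+1}$ by the equations $F/\chi^\mu$ and $f/\chi$, and the transformed ideal again has the same form. Note that $T_{l+1}$ maps into $T_l$, and $D_{l+1}$ into $D_l$. We claim:
\vspace{1.5mm}

$(*)$ During stage $\mu$, the order of $F$ is at most $\mu$ at every real point of $T_l \cap D_l$.
\vspace{1.5mm}

\noindent This is true on $X_0$, where $\mu = d$. Suppose that it is true on $X_l$, and that such a point lies on the centre. Then $F$ has order exactly $\mu$ at this point, so that $F/\chi^\mu$ restricts to a nonzero form of degree $\mu$ on the fibre over it, which is a projective space. Thus $(*)$ persists on $X_{l+1}$. When stage $\mu$ ends, $(F, \bar{F}, f^\mu)$ has order less than $\mu$. As $F$ and $\bar{F}$ have the same order at a real point, $(*)$ then holds with $\mu - 1$. This proves the claim, and also shows that $T_N \cap D_N$ has no real point.
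\vspace{1.5mm}

{\em The descent.} Call a chart $(\lambda, \eta)$ of $X_l$ {\em adapted} if it commutes with conjugation, and if $T_l$ and $D_l$ are defined in it by a damped pair $(F,f)$. We prove the following by descending induction on $l$: {\em if $y \in T_N$, and its image $z$ in $X_l$ lies in an adapted chart, then $(\lambda, \eta, f)$, pulled back to $X_N$, is good at $y$.}

If $\eta(z)$ is not real, this is case (A). If $\eta(z)$ is real and $f(z) \neq 0$, it is case (B), by (\ref{damped}). In the remaining case $\lambda(z)$ is real, again by (\ref{damped}), and $z$ is a real point of $T_l \cap D_l$. Hence $l < N$. If $z$ is not on the next centre $S$, then the chart near $z$ is an adapted chart of $X_{l+1}$, and the induction hypothesis applies. So let $z \in S$.

If $g(\eta)$ is holomorphic and real, then $\im g$ vanishes for real $\eta$, and is thus locally a combination of the $\im \eta_j$ with smooth coefficients. We may therefore add such a $g$ to $\lambda$, or make a real change of the coordinates $\eta$, without affecting (\ref{good}) or (\ref{damped}). Translate $z$ to the origin, shrink the chart, and replace $F$ by its Weierstrass polynomial, of degree $m$ say. The pair remains damped. By Lemma 2.1 and $(*)$, $m$ equals the label $\mu$ of the current stage.

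As $F$ has order $m$ along $S$, its derivative $\del_\lambda^{m-1}F$ vanishes on $S$, and hence so does $m\lambda + F_1$. As $S$ is defined over $\R$, so does $m\lambda + \bar{F}_1$, where $\bar{F}_1(\eta) = \overline{F_1(\bar{\eta})}$. Adding the real function $(F_1 + \bar{F}_1)/2m$ to $\lambda$, we may assume that $S \subset \{\lambda = 0\}$. After a real change of $\eta$, we then have
\[ S = \{\lambda = \eta_1 = \cdots = \eta_r = 0\}. \]
Here $r \geqslant 1$, because $f(\eta)$ vanishes on $S$ but not identically. As $F$ has order $m$ along $S$, the hypotheses of Lemma 2.2(a) hold.

The fibre over $z$ has coordinates $[\lambda : \eta_1 : \cdots : \eta_r]$. As $F$ is monic in $\lambda$, the point $[1:0:\cdots:0]$ is not on $T_{l+1}$. So, after renumbering $\eta_1, \ldots, \eta_r$, the image of $y$ in $X_{l+1}$ lies in the chart (\ref{blow}). This chart is adapted, by Lemma 2.2(a). Its triple is good at $y$ by the induction hypothesis, and Lemma 2.2(b) completes the induction.
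\vspace{1.5mm}

{\em The model.} The charts $\xi_a = 1$ are adapted, and they cover $T_0$ because $p$ is monic. Hence (\ref{vel}) can be solved near every point of $T_N$. All the centres lie over $\xi_0 = 0$, so that $X_N$ contains $\C^{1+n}$, and the closure of $V$ in $X_N$ lies in $T_N$. Let $Y$ be the disjoint union of resolutions of the components of this closure. Pull the local solutions back to $Y$, and patch them. \done

\noindent Remark 2.1: The use of blow-ups to separate the roots of hyperbolic polynomials is due to Kurdyka-Paunescu \cite{kp}. The computation in Lemma 2.2(b) is a real version of the one that relates the Arf closure of a ring to its strict closure, in the work of Lipman and Zariski \cite{l}.\\

In the other direction, we use a theorem of Quillen \cite{q}, see also \cite{cd}. {\em If $g(z, \bar{z})$ is a real polynomial on $\C^L$ of bidegree $(d,d)$, positive away from the origin, then for all large $e$, the matrix of coefficients of $|z|^{2e}g$ is positive definite.} Positivity certificates are also the source of the matrices in \cite{ku,vw}. We write $\im H = (H - H^*)/2i$ for a matrix $H$.

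\begin{proposition} Suppose that a model of $V$ carries a dissipative velocity field. Then there are Hermitian matrices $H_1, \ldots, H_n$, and a matrix $H_0$ with $\im H_0$ positive definite, such that $\det(\tau I - \sum_j \xi_j H_j - H_0)$ vanishes on $V$.
\end{proposition}
\noindent Proof: Taking direct sums of matrices, we may assume that the model $Y$ is connected. Embed it in a projective space, with coordinates $z$, by the Segre product of $\varphi$ and any projective embedding. Let $R$ be the $\C$-algebra of functions on $Y$ generated by the $z_a\bar{z}_{a'}/|z|^2$. It is closed under conjugation, and it is dense in the continuous functions on $Y$, by Stone-Weierstrass. If $\omega = (\xi_0, \tau, \xi)$ are the coordinates of $\varphi$, then $R$ contains the functions $\omega_a\bar{\omega}_{a'}/|\omega|^2$, by the choice of the embedding.

We use polarisation: a holomorphic function of $(u,u')$ near the origin, which vanishes for $u' = \bar{u}$, is zero. It identifies $R$ with the coordinate ring of the affine open subset $\sum z_az'_a \neq 0$ of $Y \times \bar{Y}$, where $\bar{Y}$ is the conjugate variety. This set is nonsingular. Hence, if $u$ are holomorphic coordinates centred at $y \in Y$, the completion of the local ring $(R_y, \mathfrak{m})$ is $\C[[u, \bar{u}]]$, and $R_y$ maps to it by Taylor expansion.

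We first make the velocity field algebraic. Multiply the equation in (\ref{vel}) by each $\bar{\omega}_a/|\omega|^2$, and separate the real and imaginary parts. This gives an equivalent linear system $\Gamma U = \Gamma_0$ for the real vector $U = (v, \re b, \im b)$, where the entries of $\Gamma$ and $\Gamma_0$ are real elements of $R$. The Taylor series of $U$ at $y$ shows that $\Gamma_0 - \Gamma U(y)$ lies in the completion of the module $\Gamma(\mathfrak{m}R_y^{n+2})$. As completion is faithfully flat, it lies in this module itself. So the system has a solution over $R_y$ whose value at $y$ is $U(y)$. Clear its denominator, multiply by the conjugate of this denominator, and take real parts. We obtain real $K_y \in R$ and $U_y \in R^{n+2}$ with $\Gamma U_y = K_y\Gamma_0$ on $Y$, such that $K_y$ and the last entry of $U_y$ are positive in a neighbourhood of $y$.

Choose a finite partition of unity $\{h_y\}$ subordinate to these neighbourhoods. Then $\sum h_yK_y$ and the last entry of $\sum h_yU_y$ are positive on the compact set $Y$. They remain positive when the $h_y$ are replaced by sufficiently close real elements of $R$. Thus there are real $K, K_1, \ldots, K_n, K', K''$ in $R$ such that
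\begin{equation}\label{alg}
K\tau = \sum_{j=1}^n K_j\xi_j + (K' + iK'')\xi_0, \qquad K > 0, \quad K'' > 0 \quad \mbox{on } Y.
\end{equation}

We now pass to matrices. Let $e$ be large, and let $\psi$ be a column whose entries form a basis of the space of forms of degree $e$ in $z$, restricted to the cone over $Y$. Each of the real functions $G$ in (\ref{alg}) can be written as $\psi^*\hat{G}\psi/|z|^{2e}$, with $\hat{G}$ a Hermitian matrix. If $G > 0$, then $\hat{G}$ can be chosen positive definite. Indeed, write $G = g/|z|^{2d}$, with $g$ real of bidegree $(d,d)$, and with $d$ so large that $Y$ is defined by forms $g_1, g_2, \ldots$ of degree $d$. For large $\kappa$, the polynomial $g + \kappa\sum|g_j|^2$ is positive away from the origin. Apply Quillen's theorem to it, and restrict to $Y$.

Equation (\ref{alg}) now reads
\[ \psi^*\Big(\tau\hat{K} - \sum_j \xi_j\hat{K}_j - \xi_0(\hat{K}' + i\hat{K}'')\Big)\psi = 0 . \]
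Choose $z$ and $\omega$ holomorphically on a coordinate ball of $Y$. The entries of $\psi$ are linearly independent on it, and so by polarisation we may cancel $\psi^*$. As $\psi$ is nowhere zero, the matrix in brackets is singular at every point of $\varphi(Y)$. Multiply it on both sides by $\hat{K}^{-1/2}$, and set $\xi_0 = 1$. \done

We can now prove the Nullstellensatz.

\begin{theorem} The following are equivalent for an algebraic subset $V$ of $\C^{1+n}$.

(i) A stable polynomial vanishes on $V$.

(ii) $V$ has a model which carries a dissipative velocity field.

(iii) $V$ lies in the characteristic variety $\det(\tau I - \sum_j \xi_jH_j - H_0) = 0$ of a strictly dissipative symmetric hyperbolic system, i.e. one with $H_1, \ldots, H_n$ Hermitian and $\im H_0$ positive definite.
\end{theorem}
\noindent Proof: We may assume that $V$ is not empty. Let $p$ be a stable polynomial of degree $d$ vanishing on $V$, and let $p_d$ be its leading form. By (\ref{stable}), the polynomials $r^{-d}p(r\zeta)$, $r > 0$, have no zero in the convex open cone $\im \tau < -C|\im \xi|$. By Hurwitz's theorem, neither has their limit $p_d$. Thus $p_d(-i, 0) \neq 0$, and a scalar multiple of $p$ satisfies the hypotheses of Proposition 2.2. So (i) implies (ii), and (ii) implies (iii) by Proposition 2.3.

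Finally, if $\psi$ is a unit vector in the kernel of the matrix in (iii), then
\[ \im \tau = \sum_j (\psi^*H_j\psi)\im \xi_j + \psi^*(\im H_0)\psi . \]
Hence the determinant is a stable polynomial. \done

Together with Proposition 2.1, this solves our problem.

\begin{theorem} A submodule $P$ of $A^{k_w + k_c}$ is stabilisable by a regular controller if and only if it passes the Hautus test, and $Z(\widetilde{P})$ has a model which carries a dissipative velocity field. \hspace*{\fill}$\square$
\end{theorem}

\noindent Remark 2.2: If $\widetilde{P} = P$, the second condition implies the first. The characteristic variety of the controlled system of Proposition 2.1 can then be taken inside that of a strictly dissipative symmetric hyperbolic system. Thus these special systems suffice for all stabilisation with finite speed of such plants.

\begin{corollary} Let $p$ be a hyperbolic polynomial of degree $d$, that is, let the coefficient of $\tau^d$ be nonzero, and let $\im \tau \geqslant \alpha$ at its zeros with $\xi$ real, for some real $\alpha$. Then for every $\alpha' < \alpha$, $p$ divides a determinant $\det(\tau I - \sum \xi_jH_j - H_0)$, with $H_1, \ldots, H_n$ Hermitian and $\im H_0 > \alpha' I$. If $p$ is homogeneous, it divides a determinant $\det(\tau I - \sum \xi_jH_j)$, with the $H_j$ real and symmetric.
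\end{corollary}
\noindent Proof: Apply Propositions 2.2 and 2.3 to the zero set of $p(\tau + i\alpha', \xi)$, and translate back. By Hilbert's Nullstellensatz, $p$ divides a power of the resulting determinant, and this power is the determinant of a direct sum. If $p$ is homogeneous, pass to leading forms, and note that the matrices $H_j \oplus \bar{H}_j$ are simultaneously unitarily equivalent to real symmetric ones. \done

The next corollary shows that the Hautus test can be insufficient only because of real points at infinity.

\begin{corollary} Suppose that $V$ is stable, and that its closure has no real point with $\xi_0 = 0$. Then a stable polynomial vanishes on $V$. In particular, if $n = 1$, then $P$ is stabilisable if and only if it passes the Hautus test.
\end{corollary}
\noindent Proof: We check that a standard triple is good at each point of any model. Over $\C^{1+n}$, (\ref{stable}) puts us in case (A) or (B). A point $[0:\tau:\xi]$ of the closure is the limit, as $s \rightarrow 0$, of a curve $s^{-e}((\tau,\xi) + O(s))$ in $V$, with $e \geqslant 1$. Letting $s \rightarrow 0$ along rays, (\ref{stable}) gives $\im(\kappa\tau) \geqslant -C|\im(\kappa\xi)|$ for all $\kappa \in \C$. Hence $\xi \neq 0$, and we may set some $\xi_a = 1$. If $\xi$ were real, $\tau$ would be real too, which is excluded. So we are in case (A).

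If $n = 1$, a stable variety is the union of the zero set of a polynomial and a finite set. \done

When $V$ is a curve, the condition at infinity can be made explicit. Consider a branch of $V$ at infinity, given by convergent series $[\xi_0(s) : \tau(s) : \xi(s)]$ on the normalisation, with $\xi_0(0) = 0$. The branch fails if $\xi(0) = 0$. Otherwise, start from a standard triple $(\lambda, \eta, f)$, now series in $s$, and apply the following rules.
\vspace{1.5mm}

1. If $\eta(0)$ is not real, the branch passes.

2. If $\eta(0)$ is real and $f(0) \neq 0$, it passes if $\im \lambda(0)/f(0) > 0$, and fails otherwise.

3. If $\eta(0)$ is real and $f(0) = 0$, it fails if $\lambda(0)$ is not real. If $\lambda(0)$ is real, subtract from $\lambda$ and $\eta$ their values at 0, and let $\chi$ be an entry of $\eta$ of least order. The branch fails if $\lambda$ has smaller order than $\chi$. Otherwise, divide $\lambda$, $f$ and the other entries of $\eta$ by $\chi$, and return to rule 1.
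\vspace{1.5mm}

At each step, $f$ is either 1 or an entry of $\eta$. Its order is finite and decreases under rule 3, so that the procedure stops.

\begin{corollary} A stable polynomial vanishes on a stable curve $V$ if and only if every branch of $V$ at infinity passes. Hence, if $n = 2$, then $P$ is stabilisable if and only if it passes the Hautus test, and every branch at infinity of the one dimensional components of $Z(\widetilde{P})$ passes.
\end{corollary}
\noindent Proof: If a branch passes, its last triple is good at $s=0$, by (A) or (B). By Lemma 2.2(b), with $r = n$, so is its standard triple. At the finite points, (\ref{stable}) gives (A) or (B). Thus, if every branch passes, the normalisation carries a dissipative velocity field.

Conversely, let a stable polynomial vanish on $V$. As in the proofs of Theorem 2.1 and Proposition 2.2, $\xi(0) \neq 0$ on each branch, and there is a damped pair $(F,f)$ with $F(\lambda(s), \eta(s)) = 0$. Here $f$ is regarded as a coordinate function, or as the constant 1. By (\ref{damped}), the branch cannot fail under rule 2, and $\lambda(0)$ is real under rule 3. In the latter case, translate, and replace $F$ by its Weierstrass polynomial. By Lemmas 2.1 and 2.2(a), $(F/\chi^m, f/\chi)$ is again a damped pair. Now $\lambda(s)/\chi(s)$ is a root of a monic polynomial with bounded coefficients, and is thus bounded. So the branch does not fail, and the argument can be repeated.

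If $n = 2$ and $Z(P)$ is stable, the other components of $Z(\widetilde{P})$ are stable hypersurfaces and points. These lie in the zero sets of stable polynomials, the points by Corollary 2.2. \done

\noindent Example 2.1: Let $n = 2$, and let $q_\nu = 1 + i\xi_1 + \xi_2^\nu$, for $\nu = 2, 4$. As operators, $q_2 = 1 + \del_1 - \del_2^2$ and $q_4 = 1 + \del_1 + \del_2^4$. Consider the system
\[ \del_t w = w + q_\nu u, \qquad y = w, \]
whose control variables are the input $u$ and the measurement $y$. Its two laws are independent, and $Z(P)$ is the curve $\{\tau = -i,\ q_\nu = 0\}$.

On $q_\nu = 0$ we have $\im \xi_1 = 1 + \re \xi_2^\nu$, and this exceeds $1/2$ if $|\im \xi_2| \leqslant 1/4$. Therefore
\begin{equation}\label{gap}
|\im \xi| \geqslant 1/4 \quad \mbox{whenever } q_\nu(\xi) = 0,
\end{equation}
and both systems pass the Hautus test.

There is one branch at infinity, on which the affine coordinate $\xi_2$ equals $1/s$. In the chart $\xi_1 = 1$, its triple is $(-if,\ (f, f/s),\ f)$, where $f = -is^\nu/(1 + s^\nu)$. Rule 3, with $\chi = f/s$, gives $(-is,\ (s, f/s),\ s)$. A second application, with $\chi = s$, gives
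\[ \Big(-i,\ \Big(s, \frac{-is^{\nu-2}}{1+s^\nu}\Big),\ 1\Big). \]
If $\nu = 2$, the branch passes by rule 1, and the system is stabilisable. Indeed, the controller $(\del_t + 2\del_1 + 3)u = -4y$ leads to the damped wave operator $(\del_t + \del_1 + 1)^2 - \del_1^2 - 4\del_2^2$.

If $\nu = 4$, the branch fails by rule 2, and no regular controller, of any order, stabilises the system. The controller $q_4u = -2y$ does make every wave with real $\xi$ decay, but it acts with infinite speed. The same system is not stabilisable for any $n > 2$, as its Hautus variety contains the above curve.

\section{control of the electro-magnetic field}

We apply these results to Maxwell's equations. In \cite{sh}, the controller has access only to charge and current, and so every achievable system contains the vacuum solutions. Here we allow it to measure the field.\\

Let $n = 3$. In rationalised units, with the speed of light equal to 1, the equations are
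\[ \nabla \cdot B = 0, \qquad \del_t B + \nabla \times E = 0, \qquad \nabla \cdot E = \rho, \qquad \del_t E - \nabla \times B + J = 0. \]
Suppose that the medium amplifies, with conductivity $-1$, and that an input $u = (u_1, u_2, u_3)$ drives the current through one of the operators of Example 2.1:
\[ J = -E + q_\nu u . \]
The controller measures $E$ and $B$, and sets $u$. Thus the control variables are $(E, B, u)$, and the others are $(\rho, J)$. Let $P \subset A^{13}$ be generated by these 11 laws.

Multiplying the trajectories of a system by $e^{-\gamma t}$ translates its characteristic variety by $\tau \mapsto \tau + i\gamma$. Let $\gamma_\nu$ be the infimum of the real $\gamma$ for which the translated system is stabilisable. It is the best growth rate that regular controllers can approach with finite speed of propagation.

\begin{proposition} For both $\nu = 2$ and $\nu = 4$, the translated system passes the Hautus test if and only if $\gamma > 0$. However, $\gamma_2 = 0$, whereas $\gamma_4 = 1$.
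\end{proposition}
\noindent Proof: The four homogeneous laws, $\nabla \cdot B = 0$ and $\del_tB + \nabla \times E = 0$, have rank 3 at every $\zeta \neq 0$, and rank 0 at the origin. Where $q_\nu \neq 0$, the other seven laws determine $\rho$, $J$ and $u$ from $E$ and $B$. So $P$ has generic rank 10, and is the direct sum of a free module and the module of the homogeneous laws. It is thus locally free, and agrees with $\widetilde{P}$, away from the origin.

The columns of $\rho$ and $J$ are independent everywhere. Where $q_\nu = 0$, the input $u$ is free, and the rank drops exactly when the system with $u = 0$ has a nonzero wave. Hence
\[ Z(P) = \{0\} \cup V, \qquad V = W \cap \{q_\nu = 0\}, \]
where $W$ is the characteristic variety of the system with $u = 0$.

On $W$, the equations $\del_tE = \nabla \times B + E$ and $\del_tB = -\nabla \times E$ show that $\tau$ is an eigenvalue of a matrix $H(\xi) = \sum \xi_jH_j + H_0$, with $H_1, H_2, H_3$ real symmetric and $\im H_0 \geqslant -I$. Thus $\im \tau \geqslant -1 - C|\im \xi|$ on $W$. Together with (\ref{gap}), this shows that $V$ is stable, and proves the first statement.

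Let $\nu = 2$, and let
\[ G(\xi) = \left(\begin{array}{cc} \xi_1 & \xi_2 \\ \xi_2 & 0 \end{array}\right), \]
so that $\det(iI - G) = -q_2$. On $V$, $\tau$ is then an eigenvalue of $H(\xi) \otimes I + 2I \otimes (iI - G(\xi))$. The coefficients of the $\xi_j$ in this matrix are Hermitian, and its constant term has imaginary part at least $I$. By Theorem 2.1, a stable polynomial vanishes on $V$, and hence one vanishes on its translate, for every $\gamma > 0$. The translate of the origin is a zero of the stable polynomial $\tau - i\gamma$. By Proposition 2.1, $\gamma_2 = 0$.

Let $\nu = 4$. The longitudinal waves, with amplitudes $E = \xi$ and $B = 0$, have $\tau = -i$. So $Z(\widetilde{P})$ contains the curve $\{\tau = -i,\ \xi_3 = 0,\ q_4 = 0\}$. For its translate, the calculation of Example 2.1 ends in rule 2, with $\im \lambda(0)/f(0) = \gamma - 1$. Therefore $\gamma_4 \geqslant 1$. On the other hand, the controller $u = 0$ is regular, as its three laws raise the rank from 10 to 13, and the translate of $W$ is stable for every $\gamma > 1$. Hence $\gamma_4 = 1$. \done

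Thus, with the first actuator, the growth rate of the field can be made arbitrarily small. With the second, no regular controller that keeps the speed of propagation finite does better than leaving the medium alone. The Hautus test gives the same answer for both, and the difference between them lies at infinite frequency.

\end{document}
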